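# Sharp Thresholds for Spurious Minimizers of Bridge Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The bridge density power divergences link the density power divergence (DPD) to its logarithmic version (LDPD). Their minimizers are known to be consistent over compact parameter sets, while over a full location-scale model the sample objective is unbounded below. We locate the boundary between these two results in every dimension $d$. If the determinant of the scale matrix is kept above $s_n$, the global minimizer changes from inconsistent to consistent at $s_n=c_*n^{-1-1/\alpha}$, with $c_*$ explicit. We then count the local minimizers of the unconstrained objective under the normal model. The LDPD has at least of the order of $n^d$ spurious local minimizers for every $\alpha>0$. Every intermediate bridge divergence has, asymptotically, none if $\alpha<1/(d+1)$, a Poisson number if $\alpha=1/(d+1)$, and polynomially many just above this value. They disappear again when $d\alpha(1-\alpha)\ge 9/2$. In both ranges where they are absent, and for data close to the model, the objective has exactly one local minimizer with probability tending to one. This minimizer is consistent and asymptotically normal.

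## 1 Introduction

Density power down-weighting is a standard way of making a parametric fit robust. It underlies both the DPD of Basu et al. (1998) and the LDPD of Jones et al. (2001), which is also known as the $\gamma$-divergence (Fujisawa and Eguchi, 2008). Kuchibhotla, Mukherjee and Basu (2019), henceforth KMB, joined the two by the bridge density power divergences (BDPD). For $\alpha>0$, $0\le\lambda<1$ and $\bar\lambda=1-\lambda$, the sample objective is, up to a positive factor,

$$
M_n(\theta)=\log\Big(\lambda+\bar\lambda\int f_\theta^{1+\alpha}\Big)-\frac{1+\alpha}{\alpha}\log\Big(\lambda+\frac{\bar\lambda}{n}\sum_{i=1}^n f_\theta^\alpha(X_i)\Big). \tag{1.1}
$$

The LDPD is the case $\lambda=0$, and the DPD is a rescaled limit as $\lambda\to1$.

KMB proved that the minimizer of (1.1) over a compact set is consistent when $\lambda>0$ (their Theorem 3.1). They also stated that some sequence of roots of the estimating equation is asymptotically normal (Theorem 3.2). On the negative side, they proved that $\inf M_n=-\infty$ in univariate location-scale models for every $\lambda<1$ (Theorem 5.1). They proposed a chain algorithm, with heuristic support, for selecting a root.

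Later work has characterized wider classes of divergences (Ray et al., 2021) and studied their breakdown points and efficiency (Roy et al., 2026). Closest to our subject, Nikai and Muroya (2026) show that the multivariate normal LDPD objective has no minimizer, and that a ridge-type penalty restores existence. To our knowledge, two questions have remained open. How large can the parameter set be before the global minimizer fails? And how many local minimizers does one have to choose from?

The main results of this paper are the following.

1. For general location-scatter models we find the exact threshold, including its constant, between the consistency theorem and the unboundedness theorem of KMB (Theorem 4.1). The LDPD is included, and no compactness is assumed.
2. For the normal model we show that the divergences covered by the unboundedness theorem have very different landscapes (Theorem 5.1). Spurious local minimizers are always abundant for the LDPD. For $0<\lambda<1$ they first appear at $\alpha=1/(d+1)$, and in high dimension they vanish again near $\alpha=4/d$. For $d\le5$ every pair $(\alpha,\lambda)$ is classified.
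3. Under the condition that excludes them, and near the model, we strengthen the existence of a good root to uniqueness of the local minimizer over the whole parameter space (Theorem 6.1).

Several ideas come from elsewhere. Shrinking lower bounds on a scale were used for mixture likelihoods by Tanaka and Takemura (2006). Reeds (1985) found a Poisson limit for the number of false maxima of the Cauchy location likelihood. The transfer of non-degenerate stationary points from population to sample on compact sets is standard; see Mei et al. (2018). Poisson limits for small simplices go back to Silverman and Brown (1978), Grimmett and Janson (2003) and Schulte and Thäle (2012), and Lemma 3.1 is a version of their results.

Section 2 fixes the set-up and Section 3 collects the geometric estimates. Global and local minimizers are treated in Sections 4 and 5. Section 6 proves uniqueness, and Section 7 records what remains open.

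## 2 The BDPD Objective in Location-Scatter Models

Let $\Theta$ be the set of pairs $\theta=(\mu,A)$ with $\mu\in\mathbb R^d$ and $A$ symmetric positive definite. For a density $f$ on $\mathbb R^d$ put

$$
v=v(\theta)=\det A,\qquad z_\theta(x)=A^{-1}(x-\mu),\qquad f_\theta=v^{-1}f(z_\theta).
$$

The observations $X_1,\dots,X_n$ are iid with distribution $G$, density $g$ and empirical distribution $G_n$. We use the following conditions.

**(C1)** $f$ is continuous and $f(z)\le C(1+|z|)^{-d}$.

**(C2)** The orthogonal projection of $X_1$ on every non-zero subspace has a density bounded by a common constant $\Gamma$.

**(C3)** $g$ is bounded away from zero on some ball.

For $d=1$, (C2) just says that $g$ is bounded. In any dimension it holds if $g(x)\le C(1+|x|)^{-d}$. We assume (C1) and (C2) throughout. The density $g$ need not belong to the model.

Write $\beta=\alpha/(1+\alpha)$, $\tau=\lambda/\bar\lambda$ and $I_f=\int f^{1+\alpha}$. For a distribution $Q$ let

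$$
t_1=I_fv^{-\alpha},\qquad t_2=\int f_\theta^\alpha\,dQ,\qquad M_Q(\theta)=\log(\lambda+\bar\lambda t_1)-\beta^{-1}\log(\lambda+\bar\lambda t_2),
$$

so that $M_n=M_{G_n}$. The quantities $d,\alpha,\lambda$ are fixed as $n\to\infty$. The positive constants $c,C$ may change from line to line, and "whp" means with probability tending to one.

We need two facts about a continuous function $\varphi$ vanishing at infinity.

**(F1)** $\sup_\theta|\int\varphi(z_\theta)\,d(G_n-G)|\to0$ almost surely.

Indeed, $\varphi$ is a uniform limit of finite linear combinations of indicators of boxes, and affine images of boxes form a Vapnik–Chervonenkis class.

**(F2)** If $\int\varphi(z_{\theta_j})\,dG\ge c>0$ for all $j$, then $A_j^{-1}$ and $A_j^{-1}\mu_j$ are bounded.

Indeed, for some $R$ the ellipsoids $\{|z_{\theta_j}|\le R\}$ have probability at least $c'>0$. They lie in slabs of width $2R/\|A_j^{-1}\|$, so (C2) bounds $A_j^{-1}$. They also meet a fixed ball of probability greater than $1-c'$, which bounds $A_j^{-1}\mu_j$.

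## 3 Thin Clusters in a Random Sample

For a set $S$ of $d+1$ indices, let $V_S$ be the volume of the simplex with vertices $X_i$, $i\in S$. Let $g_u$ be the density of $u^\top X_1$, and put

$$
J_g=\int_{|u|=1}\int_{\mathbb R}g_u(s)^{d+1}\,ds\,du\in(0,\infty),\qquad m_n=n^{d+1-1/\alpha}.
$$

Here $du$ is surface measure, so $J_g=2\int g^2$ when $d=1$.

**Lemma 3.1.** *We have $\mathbb P(V_S\le t)\le Ct$ with $C=C(d,\Gamma)$, and $\mathbb P(V_S\le t)\sim d!J_gt$ as $t\downarrow0$. For $0\le c_1<c_2$, let $U_n$ count the sets $S$ with $c_1<n^{1/\alpha}V_S<c_2$, and put $\ell=J_g(c_2-c_1)/(d+1)$. If $\alpha=1/(d+1)$, then $U_n$ converges in law to $\mathrm{Poisson}(\ell)$. If $1/(d+1)<\alpha<1$, then $U_n/m_n\to\ell$ in probability.*

*Proof.* Let $H=\{u^\top x=s\}$ be the hyperplane through $X_1,\dots,X_d$. Let $\Delta$ be the $(d-1)$-volume of their convex hull, with $\Delta=1$ if $d=1$. Then $(d-1)!\Delta$ is the product, over $2\le j\le d$, of the distances from $X_j$ to the affine hull of its predecessors. Each such hull has codimension at least two, so each distance is at most $r$ with conditional probability at most $\pi\Gamma r^2$. Hence $\mathbb E\Delta^{-p}\le C(d,\Gamma,p)$ for $0<p<2$.

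For $S=\{1,\dots,d+1\}$ we have $V_S=\Delta\operatorname{dist}(X_{d+1},H)/d$. Therefore

$$
\mathbb P(V_S\le t\mid X_1,\dots,X_d)\le 2d\Gamma t/\Delta, \tag{3.1}
$$

which gives the first bound. The affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Section 7.2) states that

$$
dx_1\cdots dx_d=\tfrac12(d-1)!\,\Delta\;d^Hx_1\cdots d^Hx_d\,ds\,du,
$$

where $d^Hx$ is Lebesgue measure on $H$. In particular $s$ is almost surely a Lebesgue point of $g_u$. By (3.1) and dominated convergence,

$$
t^{-1}\mathbb P(V_S\le t)\to2d\,\mathbb E[g_u(s)/\Delta]=d!J_g.
$$

Thus $\mathbb EU_n\sim\ell m_n$.

Two distinct sets $S,S'$ share at most $d$ indices. Conditioning on the shared observations and using Jensen's inequality,

$$
\mathbb P(V_S\le t,V_{S'}\le t)\le\mathbb E\min(1,Ct/\Delta)^2\le Ct^p\qquad(0<p<2).
$$

Take $t=c_2n^{-1/\alpha}$ and $p\in(2-\alpha,2)$. Let $I_S$ be the indicators whose sum is $U_n$. Let $b_1$ be the sum of $\mathbb EI_S\,\mathbb EI_{S'}$ over intersecting pairs, and $b_2$ the sum of $\mathbb EI_SI_{S'}$ over distinct intersecting pairs. Then

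$$
b_1+b_2=O(n^{2d+1}t^p)=o(m_n^2).
$$

Since $\operatorname{Var}U_n\le\mathbb EU_n+b_2$, the law of large numbers follows. Each $I_S$ is independent of the family of indicators of sets disjoint from $S$. Theorem 1 of Arratia et al. (1989) then bounds the total variation distance between $U_n$ and $\mathrm{Poisson}(\mathbb EU_n)$ by $2(b_1+b_2)$, which gives the Poisson limit. ∎

The next lemma controls all but boundedly many observations, simultaneously for all $\theta$.

**Lemma 3.2.** *Let $0<a<\gamma<1$ and $k=\lfloor d/(1-a)\rfloor$. Let $r_1\le\dots\le r_n$ be the ordered values of $|z_\theta(X_i)|$. There are events $E_n$ with $\mathbb P(E_n)\to1$, numbers $\varepsilon_n\to0$ and a constant $C=C(d,\gamma,\Gamma)$ such that, on $E_n$,*

$$
\sum_{j>k}(1+r_j)^{-d\gamma}\le n(\varepsilon_nv^a+Cv^\gamma)\quad\text{for all }\theta\in\Theta. \tag{3.2}
$$

*Moreover $\mathbb E(1+|z_\theta(X_1)|)^{-d\gamma}\le Cv^\gamma$.*

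*Proof.* Let $D_j$ be the infimum of $v(\theta)$ over the ellipsoids $\{|z_\theta|\le1\}$ containing at least $j$ observations. Suppose $D_j<t$, where $j=d+1+l$ and $l\ge0$. Among $j$ observations in such an ellipsoid, choose a simplex of largest volume. This volume is at most $Ct$. By maximality the other $l$ observations have all barycentric coordinates in $[-1,1]$, so they lie in a set of volume at most $Ct$ determined by the simplex. Lemma 3.1 gives

$$
\mathbb P(D_j<t)\le Cn^{d+1}t\,(Cnt)^l/l!. \tag{3.3}
$$

Since $k+1>d/(1-a)$, we can choose $\delta$ with $d/(k+1-d)<\delta<(1-a)/a$. By (3.3),

$$
\mathbb P(D_{k+1}<n^{-1-\delta})\le Cn^{d-\delta(k+1-d)}\to0.
$$

For $j\ge j_n:=(2d+4)\log n$, large $n$ and a small $c=c(d,\Gamma)$, (3.3) also gives $\mathbb P(D_j<cj/n)\le Cn^{d+1}e^{-j/2}$. The sum of these bounds tends to zero. Let $E_n$ be the event that none of these exceptional events occurs.

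Since $vr_j^d\ge D_j$, the $j$th term in (3.2) is at most $\min\{1,(v/D_j)^\gamma\}$. On $E_n$ the sum is therefore at most

$$
j_n(vn^{1+\delta})^a+\sum_{j\le n}\Big(\frac{nv}{cj}\Big)^\gamma .
$$

This proves (3.2), because $(1+\delta)a<1$ and $\gamma<1$. The last assertion follows from $\mathbb P(v|z_\theta(X_1)|^d\le t)\le Ct$. ∎

We also need to know that thin clusters of a prescribed shape do occur. Fix $\eta>0$ and points $u_1,\dots,u_k$, with $k\ge d+1$, in general position. Given distinct indices $i_1,\dots,i_k$, let $T$ be the affine map with $Tu_l=X_{i_l}$ for $l\le d+1$. Call the tuple a *$t$-copy* if $0<|\det T|\le t$ and $|T^{-1}X_{i_l}-u_l|<\eta$ for all $l$.

**Lemma 3.3.** *Assume (C3). Let $t\le1/n$ and $m=n^kt^{k-d}$. For large $n$, the expected number of $t$-copies is at most $Cm$, and their number is at least a count $Z$ satisfying*

$$
\mathbb EZ\ge cm,\qquad\operatorname{Var}Z\le Cm^2(n^{-1}+m^{-1}).
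$$

*The constants do not depend on $n$ or $t$.*

*Proof.* By Lemma 3.1, $|\det T|\le t$ has probability at most $Ct$. Given $T$, each further point must lie in a set of volume at most $Ct$. This proves the first claim.

Project along a direction that is parallel to no hyperplane through $d$ of the $u_l$, then shrink and translate. This gives an affine map $T_0$ of rank $d-1$ for which the points $y_l=T_0u_l$ are interior to the ball in (C3), and any $d$ of them are affinely independent. Inside that ball choose balls $\mathcal B_l$ of radius $r$ about the $y_l$. Take $r$ so small that any $d$ points, one from each of $d$ of the $\mathcal B_l$, span a $(d-1)$-volume at least $c$. Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ indices. Let $Z$ count the $t$-copies with $i_l$ in block $l$ and $X_{i_l}\in\mathcal B_l$ for every $l$.

For the mean, fix a small $r'>0$. With probability at least $c$, the first $d$ points are so close to $y_1,\dots,y_d$ that their hyperplane passes within $r'/2$ of $y_{d+1}$. With conditional probability at least $ct$, the next point is within $r'$ of $y_{d+1}$ and $t/2\le|\det T|\le t$. The map $T$ is then close to $T_0$, so it sends a small fixed ball about each remaining $u_l$ into $\mathcal B_l$. Each image has probability at least $ct$. Hence $\mathbb EZ\ge cm$.

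In a counted tuple any $d+1$ points span a volume at most $Ct$. So all its points lie within $Ct$ of the hyperplane through any $d$ of them. Given $j$ of its points, a tuple is therefore counted with probability at most $Ct^{k-\max(j,d)}$. The pairs sharing $j\ge1$ indices contribute at most $Cm^2/(n^jt^{(j-d)_+})$ to the variance. The denominator is at least $\min(n,m)$, because $nt\le1$. ∎

## 4 Between Consistency and Unboundedness

Let $0<s_n\to0$. In this section $\hat\theta_n$ is any estimator with

$$
v(\hat\theta_n)\ge s_n,\qquad M_n(\hat\theta_n)\le\inf_{v(\theta)\ge s_n}M_n(\theta)+o_p(1).
$$

No restriction is placed on $\mu$ or on the condition number of $A$.

**Theorem 4.1 (Sharp Consistency Threshold).** *Let $\alpha>0$ and $0\le\lambda<1$. The set $\Theta_g$ of global minimizers of $M_G$ is non-empty and compact. Put*

$$
k=\lfloor d(1+\alpha)\rfloor,\qquad c_*=\bar\lambda^{1/\alpha}\,k^{1+1/\alpha}\,\frac{\|f\|_\infty^{1+\alpha}}{I_f}\,\exp(\min M_G).
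$$

*(a) If $\liminf n^{1+1/\alpha}s_n>c_*$, the constrained infimum is attained whp, and $\operatorname{dist}(\hat\theta_n,\Theta_g)\to0$ in probability.*

*(b) If (C3) holds and $\limsup n^{1+1/\alpha}s_n<c_*$, there is $p>0$ such that $\liminf\mathbb P(v(\hat\theta_n)<\varepsilon)\ge p$ for every $\varepsilon>0$. If $d\alpha$ is not an integer, one can take $p=1$.*

*Proof.* It is convenient to maximize $F_Q=e^{-\beta M_Q}$. With $\omega_Q=\int f^\alpha(z_\theta)\,dQ$,

$$
F_Q=\frac{\lambda+\bar\lambda t_2}{(\lambda+\bar\lambda t_1)^\beta}\le\frac{\lambda}{(\lambda+\bar\lambda t_1)^\beta}+\bar\lambda^{1-\beta}I_f^{-\beta}v^{-\beta}\omega_Q. \tag{4.1}
$$

The first term on the right is at most $\min(\lambda^{1-\beta},Cv^{\alpha\beta})$.

Fix $\gamma$ with $\beta<\gamma<\min(\alpha,1)$. By (C1) and Lemma 3.2, $\omega_G\le C\min(1,v^\gamma)$. Hence $v^{-\beta}\omega_G\to0$ as $v\to0$ or $v\to\infty$. If $\theta$ leaves every compact set while $v$ stays bounded away from $0$ and $\infty$, then $\omega_G\to0$ by (F2). So $\limsup F_G\le\lambda^{1-\beta}$ as $\theta$ leaves compact sets.

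Let $z_0$ maximize $f$, and take $\theta=(-\sigma z_0,\sigma I)$ with $\sigma\to\infty$. Then $t_2/t_1\to\|f\|_\infty^\alpha/I_f\ge1$. For large $\sigma$,

$$
\lambda^{1-\beta}(\lambda+\bar\lambda t_1)^\beta\le\lambda+\beta\bar\lambda t_1<\lambda+\bar\lambda t_2,
$$

that is, $F_G>\lambda^{1-\beta}$. Thus $F_G$ attains its maximum $F^*$ on a compact set $\Theta_g$, and its supremum outside any neighbourhood of $\Theta_g$ is strictly smaller. By (F1),

$$
\sup_{v\ge\varepsilon}|F_{G_n}-F_G|\to0\quad\text{almost surely, for every }\varepsilon>0. \tag{4.2}
$$

The definition of $c_*$ says that $F^*c_*^\beta=\bar\lambda^{1-\beta}I_f^{-\beta}k\|f\|_\infty^\alpha$.

(a) Apply Lemma 3.2 with $a=\beta$, which gives the stated $k$. On $E_n$,

$$
\omega_{G_n}\le k\|f\|_\infty^\alpha/n+C(\varepsilon_nv^\beta+v^\gamma).
$$

Substituting in (4.1),

$$
\sup_{s_n\le v\le\varepsilon}F_{G_n}\le F^*\Big(\frac{c_*}{n^{1/\beta}s_n}\Big)^\beta+C(\varepsilon_n+\varepsilon^{\gamma-\beta}+\varepsilon^{\alpha\beta}).
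$$

For small $\varepsilon$ and large $n$, this is below $F^*$ by a fixed margin. Together with (4.2) this proves (a).

(b) Choose $c'$ between $\limsup n^{1/\beta}s_n$ and $c_*$, and fix $\delta>0$. We claim that, with probability bounded away from zero, some ellipsoid $\{|A_0^{-1}(x-\mu_0)|\le1\}$ with $\det A_0\le\delta n^{-1/\beta}$ contains $k$ observations.

If $k=d$ this is certain, since $d$ points lie in a hyperplane. Otherwise apply Lemma 3.3 with $t=c\delta n^{-1/\beta}$. Then $m$ is a constant multiple of $n^{d-\lfloor d\alpha\rfloor/\alpha}$, and the claim follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. The probability tends to one if $d\alpha$ is not an integer.

Let $A$ be the multiple of $A_0$ with determinant $c'n^{-1/\beta}$, and put $\theta=(\mu_0-Az_0,A)$. This point satisfies the constraint for large $n$. For the $k$ observations, $|z_\theta(X_i)-z_0|\le(\delta/c')^{1/d}$. By continuity of $f$,

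$$
F_{G_n}(\theta)\ge\{1-e(\delta)-o(1)\}F^*(c_*/c')^\beta,
$$

where $e(\delta)\to0$ as $\delta\to0$. For small $\delta$ this exceeds $F^*$ by a fixed margin. By (4.2), on this event $v(\hat\theta_n)<\varepsilon$, apart from a set of vanishing probability. ∎

**Remark 4.1.** For $d=1$ and $\alpha<1$ we have $k=1$, so the one-point fit used by KMB to prove unboundedness is the worst one. In general it is not. The size of the worst cluster increases by one each time $d\alpha$ reaches an integer. ◇

## 5 Spurious Local Minimizers under the Normal Model

From now on $f$ is the standard normal density, so $f_\theta$ is the density of $N(\mu,A^2)$. We impose no constraint on $\theta$.

Call a local minimizer of $M_n$ *spurious* if $v\le1/n$, and let $N_n$ be the number of these. They are interior points of $\Theta$ and solve the estimating equation. For $0<h<1$, let $N_n(h)\le N_n$ be the largest number of them whose fitted distributions are pairwise at total variation distance at least $h$.

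Let $\rho_-$ be the unique root in $(0,1-\beta)$ of

$$
2\rho=\alpha d(1-\rho)(1-\beta-\rho),
$$

and define

$$
\rho_+=\min\Big\{1-\beta,\frac{2}{\alpha(d+1)}\Big\},\qquad Y(\rho)=\frac{d+1}{\beta}(1-\beta-\rho)(\rho e^{-\rho})^{\alpha d/2}.
$$

Logarithmic differentiation shows that $Y$ is strictly decreasing on $[\rho_-,1-\beta]$. When $\lambda>0$ and $\rho_-<\rho_+$, put

$$
\Lambda=\frac{(d+1)^{(d+1)/2}J_g}{(d+1)!\,(2\pi)^{d/2}}\Big(\frac{\bar\lambda}{\lambda}\Big)^{1/\alpha}\big\{Y(\rho_-)^{1/\alpha}-Y(\rho_+)^{1/\alpha}\big\}>0.
$$

**Theorem 5.1 (Number of Spurious Minimizers).** *Fix $h\in(0,1)$. In (a)–(c), let $0<\lambda<1$ and $0<\alpha<1$.*

*(a) There are a compact set $K\subset\Theta$ and a constant $C$ such that, whp, every stationary point of $M_n$ lies in $K$ or has $v\le Cn^{-1/\alpha}$.*

*(b) We have $N_n=0$ whp if*

$$
\Big\lfloor\frac{d}{1-\alpha}\Big\rfloor<\max\Big\{d+1,\;1+\frac{\alpha\rho_-d(d+1)}{2}\Big\}. \tag{5.1}
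$$

*This condition holds if $\alpha<1/(d+1)$, and also if $d\alpha(1-\alpha)\ge9/2$.*

*(c) If $\alpha=1/(d+1)$, then $N_n$ converges in law to $\mathrm{Poisson}(\Lambda)$. If $\alpha>1/(d+1)$ and $\rho_-<\rho_+$, then*

$$
N_n(h)/n^{d+1-1/\alpha}\to\Lambda\quad\text{in probability.}
$$

*The condition $\rho_-<\rho_+$ holds if $d\le5$, and also if $\alpha\le4/(d+1)$.*

*(d) Assume (C3). If $\lambda=0$ and $\alpha>0$, or if $0<\lambda<1$ and $\alpha\ge1$, then both $N_n(h)/n^d$ and its reciprocal are $O_p(1)$.*

**Remark 5.1.** For the $N(\mu,\sigma^2)$ model the asymptotic counts $N_n(h)$ are as follows.

| | $\alpha<1/2$ | $\alpha=1/2$ | $1/2<\alpha<1$ | $\alpha\ge1$ |
|---|---|---|---|---|
| $0<\lambda<1$ | $0$ | $\mathrm{Poisson}(\Lambda)$ | $\Lambda n^{2-1/\alpha}$ | order $n$ |
| $\lambda=0$ | order $n$ | order $n$ | order $n$ | order $n$ |

For standard normal data and $\alpha=1/2$, we have $\rho_-=(17-\sqrt{265})/6$ and $\Lambda\approx0.79(\bar\lambda/\lambda)^2$. ◇

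### 5.1 The Objective near a Cluster

Put $w(z)=e^{-\alpha|z|^2/2}$ and $\kappa=(2\pi)^{-d\alpha/2}$, so that $I_f=\kappa(1+\alpha)^{-d/2}$. For a non-zero finite measure $\nu$ and numbers $x,y\ge0$, define

$$
L(\theta;\nu,x,y)=\log\Big(y+v^{-\alpha}\int w(z_\theta)\,d\nu\Big)-\beta\log(x+v^{-\alpha}).
$$

For an invertible affine map $T$, let $T\theta$ be the parameter of the image of $N(\mu,A^2)$ under $T$. Then

$$
-\beta M_n(T\theta)=\text{const}+L\Big(\theta;\sum_i\delta_{T^{-1}X_i},x_T,y_T\Big),\qquad x_T=\frac{\tau|\det T|^\alpha}{I_f},\quad y_T=\frac{\tau n|\det T|^\alpha}{\kappa}. \tag{5.2}
$$

The same change of variables applies to $M_Q$ and to $L$ itself. It moves any given parameter to $\iota=(0,I)$.

Call a stationary point of $L$ *stable* if the Hessian is negative definite, and *semistable* if it is negative semidefinite. We use the following standard consequence of the implicit function theorem.

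**(F3)** Suppose $L_j\to L$ in $C^2$ on compact sets. Then limits of semistable points of $L_j$ are semistable for $L$. Each stable point of $L$ has arbitrarily small neighbourhoods in which $L_j$ eventually has exactly one stationary point, and that point is stable.

On a compact subset of $\Theta$, the function $w(z_\theta(u))$ and its first two $\theta$-derivatives are bounded by $C\psi(u)$, where $\psi(u)=(1+|u|)^{-d-1}$. So $L$ changes little in $C^2$ if we perturb $(x,y)$, move finitely many atoms slightly, or add atoms with a small total value of $\psi$.

We now expand $L$ at $\iota$ in the coordinates $B=A^{-2}-I$ and $b=-A^{-2}\mu$. Let $W=\int w\,d\nu$, let $Z$ have law $w\,d\nu/W$, and put

$$
\chi=Z^\top BZ+2b^\top Z,\qquad q_1=\frac1{1+x},\qquad q_2=\frac W{y+W},\qquad\rho=1-\frac{\beta q_1}{q_2}.
$$

Up to third-order terms,

$$
\begin{aligned}
\ell&:=-\alpha\log v=\tfrac\alpha2\operatorname{tr}B-\tfrac\alpha4\operatorname{tr}B^2,\\
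s&:=\log\Big(W^{-1}\!\int w(z_\theta)\,d\nu\Big)=-\tfrac\alpha2\mathbb E\chi-\tfrac\alpha2|b|^2+\tfrac{\alpha^2}8\operatorname{Var}\chi,\\
L(\theta)-L(\iota)&=q_2\big[\rho\ell+s+\tfrac12(1-q_2)(\ell+s)^2-\tfrac12(1-\rho)(1-q_1)\ell^2\big].
\end{aligned}
$$

Thus $\iota$ is stationary exactly when

$$
\mathbb EZ=0,\qquad\mathbb EZZ^\top=\rho I. \tag{5.3}
$$

In that case $0\le\rho<1$, and the quadratic term equals $-\alpha q_2\mathcal H/8$, where

$$
\mathcal H(B,b)=2\rho\operatorname{tr}B^2+4|b|^2-\alpha\operatorname{Var}\chi-\alpha(1-\rho)\{(1-\beta)q_1-\rho\}(\operatorname{tr}B)^2. \tag{5.4}
$$

Taking $(B,b)=(I,0)$, a semistable point must satisfy

$$
2\rho\ge\frac\alpha d\operatorname{Var}|Z|^2+\alpha d(1-\rho)\{(1-\beta)q_1-\rho\}. \tag{5.5}
$$

For $M_Q$ at a general $\theta$, these formulas hold with $q_j=t_j/(\tau+t_j)$, and with $Z$ distributed as $z_\theta$ under the law proportional to $w(z_\theta)\,dQ$.

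If $Q$ has density $f_\theta$, then $q_1=q_2$, $\rho=1-\beta$ and $Z\sim N(0,\rho I)$. So (5.3) holds, and

$$
\mathcal H(B,b)\ge(1-\beta)(2\rho\operatorname{tr}B^2+4|b|^2). \tag{5.6}
$$

### 5.2 Which Clusters Support a Local Minimizer

Let $\nu_0$ be the counting measure on the vertices of a regular simplex with centre $0$ and circumradius $\sqrt d$. The uniform law on these vertices has covariance $I$, and the simplex has volume $(d+1)^{(d+1)/2}/d!$.

**Lemma 5.1.** *Let $y\ge0$.*

*(a) If $\nu$ is a sum of $k$ unit point masses and $L(\cdot;\nu,0,y)$ has a semistable point, then $k\ge d+1$ and $k\ge1+\alpha\rho_-d(d+1)/2$.*

*(b) The semistable points of $L(\cdot;\nu_0,0,y)$ are exactly the points $(0,\rho^{-1/2}I)$ with $\rho_-\le\rho\le\rho_+$ and $Y(\rho)=y$. Such a point is stable if $\rho_-<\rho<\rho_+$.*

*Proof.* (a) Move the semistable point to $\iota$. Let $Z$ take the values $z_1,\dots,z_k$ with probabilities $p_j\propto w(z_j)$. Since $q_1=1$, we have $\rho\le1-\beta$, and (5.5) gives $\rho\ge\rho_->0$. By (5.3) the $z_j$ affinely span $\mathbb R^d$, so $k\ge d+1$.

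Use the inner product $\langle(B,b),(B',b')\rangle=\operatorname{tr}BB'+2b^\top b'/\rho$, and put

$$
\Phi_j=(z_jz_j^\top-\rho I,\;\rho z_j),\qquad\Psi=\sum_jp_j\,\Phi_j\otimes\Phi_j.
$$

The quadratic form of $\Psi$ is $\operatorname{Var}\chi$. The last term of (5.4) is non-positive, so $\mathcal H\ge0$ forces $\|\Psi\|\le2\rho/\alpha$. Also,

$$
\langle\Phi_i,\Phi_j\rangle=(z_i^\top z_j+\rho)^2-\rho|z_i|^2-\rho|z_j|^2+\rho^2(d-1). \tag{5.7}
$$

Hence $\operatorname{tr}\Psi=\mathbb E|Z|^4+\rho^2d\ge\rho^2d(d+1)$. The rank of $\Psi$ is at most $k-1$, because $\sum p_j\Phi_j=0$. Comparing trace and rank, as in the bound of Welch (1974), gives

$$
\rho^2d(d+1)\le2\rho(k-1)/\alpha.
$$

This proves (a).

(b) Now $k=d+1$. By (5.3), the square matrix with rows $\sqrt{p_j}(1,z_j^\top/\sqrt\rho)$ is orthogonal. Hence

$$
z_i^\top z_j+\rho=\rho\,\delta_{ij}/p_j. \tag{5.8}
$$

The norm of $\Psi$ is the maximum of $\|\sum c_j\Phi_j\|^2/\sum(c_j^2/p_j)$ over non-zero vectors $(c_j)$. Since $\sum p_j\Phi_j=0$, we may restrict to $\sum c_j=0$. Then (5.7) and (5.8) give

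$$
\|\Psi\|=\rho^2\max_{\sum c_j=0}\frac{\sum c_j^2/p_j^2}{\sum c_j^2/p_j}. \tag{5.9}
$$

Put $\xi_j=\alpha\rho/(2p_j)$. Test (5.9) with $c_i=1$, $c_j=-1$ and all other entries zero. The bound $\|\Psi\|\le2\rho/\alpha$ gives $\xi_i^2+\xi_j^2\le\xi_i+\xi_j$, and so $\xi_i+\xi_j\le2$.

On the other hand, (5.8) and $p_j\propto w(z_j)$ show that $\xi_j-\log\xi_j$ does not depend on $j$. If $\xi_i\ne\xi_j$, their logarithmic mean is therefore $1$, and their arithmetic mean exceeds $1$. This is a contradiction. So all $p_j$ are equal, and by (5.3) the original point is $(0,\rho^{-1/2}I)$.

Conversely, at any point of this form the weights are equal and $v^{-\alpha}\int w(z_\theta)\,d\nu_0=(d+1)(\rho e^{-\rho})^{\alpha d/2}$. The remaining condition for stationarity, $q_2(1-\rho)=\beta$, is equivalent to $y=Y(\rho)$. It requires $\rho\le1-\beta$. Moreover $\Psi(I,0)=0$, and $\|\Psi\|=\rho^2(d+1)$ by (5.9). So $\mathcal H$ splits between the line through $(I,0)$ and its orthogonal complement. It is non-negative on the line exactly when $\rho\ge\rho_-$, and on the complement exactly when $\alpha\rho(d+1)\le2$. Strict inequalities give positive definiteness. ∎

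For each set $S$ of $d+1$ indices, fix an affine map $T_S$ sending the atoms of $\nu_0$ to the $X_i$, $i\in S$. Almost surely all these maps are invertible.

**Lemma 5.2.** *Let $\alpha>0$ and $0\le\lambda<1$. There is a compact set $K_0\subset\Theta$ such that, for large $n$, every spurious local minimizer lies in $T_SK_0$ for some $S$.*

*Proof.* Let $\theta=(\mu,A)$ be such a minimizer, and put $Tz=\mu+Az$. Since $v\le1/n$, we have $q_1\to1$ uniformly. By (5.5), $\rho\ge\rho_-/2$ and $\mathbb E|Z|^4\le C$ for large $n$. With $\tilde Z=(1,Z^\top)^\top$, it follows from (5.3) that, for a fixed large $R$,

$$
\mathbb E\big[\tilde Z\tilde Z^\top\mathbf 1\{|Z|\le R\}\big]\succeq(\rho_-/4)I.
$$

By the Cauchy–Binet formula, some $d+1$ of the points $T^{-1}X_i$ lie in the ball of radius $R$ and span a volume at least $c$. For their index set $S$, the map $T^{-1}T_S$ lies in a fixed compact set of invertible affine maps. Hence $T_S^{-1}\theta=(T^{-1}T_S)^{-1}\iota$ lies in a fixed compact set. ∎

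### 5.3 Stationary Points at Larger Scales

Let $\|Q-G\|_*$ be the supremum of $|\int e(z_\theta)w(z_\theta)\,d(Q-G)|$ over $\theta\in\Theta$ and monomials $e$ of degree at most four. It is at most a constant times the total variation distance, and $\|G_n-G\|_*\to0$ almost surely by (F1). If $\|Q-G\|_*\to0$, then $M_Q\to M_G$ in $C^2$ on compact sets.

**Lemma 5.3.** *Let $0<\lambda<1$. Every stationary point of every $M_Q$ satisfies*

$$
\int w(z_\theta)\,dQ\ge c\min(1,v^\alpha),\qquad c=c(d,\alpha,\lambda). \tag{5.10}
$$

*Given $v_0>0$, there are $\delta>0$ and a compact set $K\subset\Theta$ that contains all stationary points of $M_Q$ with $v\ge v_0$, whenever $\|Q-G\|_*\le\delta$.*

*Proof.* Since $\rho\ge0$, we have $t_2/\tau\ge q_2\ge\beta t_1/(\tau+t_1)$. This gives (5.10), because $t_2/t_1=(1+\alpha)^{d/2}\int w(z_\theta)\,dQ$.

Suppose that $\theta_j$ is stationary for $M_{Q_j}$, with $v(\theta_j)\ge v_0$ and $\|Q_j-G\|_*\to0$. It suffices to find a subsequence converging in $\Theta$. By (5.10) and (F2), we may assume that $A_j^{-1}\to D$, $A_j^{-1}\mu_j\to m$ and $\rho_j\to\rho$. By dominated convergence, (5.3) holds for $Z=DX-m$ under the law proportional to $w(Dx-m)\,dG(x)$.

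Suppose $D$ is singular. Then some non-zero linear functional of $Z$ is constant, so $\rho=0$. Hence $Z=0$, which means $D=0$ and $m=0$. It follows that $v(\theta_j)\to\infty$ and $q_1/q_2\to(1+\alpha)^{-d/2}$. This gives $\rho=1-\beta(1+\alpha)^{-d/2}>0$, a contradiction. So $D$ is invertible and $\theta_j$ converges in $\Theta$. ∎

### 5.4 Proof of Theorem 5.1

**Part (a).** Apply Lemma 3.2 with $a=\alpha$ and $\gamma=(1+\alpha)/2$, so that $k=\lfloor d/(1-\alpha)\rfloor$. On $E_n$, (5.10) shows that a stationary point with $v\le1$ satisfies

$$
cnv^\alpha\le k+Cn(\varepsilon_nv^\alpha+v^\gamma).
$$

So there is $v_0=v_0(d,\alpha,\lambda,\Gamma)>0$ such that, on $E_n$ and for large $n$,

$$
\text{every stationary point with }v\le v_0\text{ has }nv^\alpha\le C. \tag{5.11}
$$

Lemma 5.3 with $Q=G_n$ covers the other stationary points.

**Part (b).** Suppose that, for infinitely many $n$, some sample in $E_n$ has a spurious local minimizer $(\mu_n,A_n)$. Put $T_nz=\mu_n+A_nz$. By (5.11), $x_{T_n}\to0$ and $y_{T_n}$ is bounded. By (3.2) and (5.11), the sum of $\psi(T_n^{-1}X_i)$ over all but the $k$ points nearest to the origin tends to zero.

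Pass to a subsequence along which $y_{T_n}\to y$ and each of these $k$ points converges or tends to infinity. The nearest point has norm at most $\sqrt d$ by (5.3), so at least one converges. The functions $L$ in (5.2) then converge, in $C^2$ on compact sets, to $L(\cdot;\nu,0,y)$, where $\nu$ is a sum of between $1$ and $k$ unit masses. By (F3), $\iota$ is semistable for this limit. Lemma 5.1(a) now contradicts (5.1).

It remains to check the two sufficient conditions. The inequality $\alpha<1/(d+1)$ is equivalent to $k<d+1$. For the other condition, note that $\alpha\rho_-$ is the root in $(0,\beta)$ of

$$
P(r)=d(\alpha-r)(\beta-r)-2r,
$$

which is decreasing on $[0,\beta]$. Let $\xi=d\alpha(1-\alpha)\ge9/2$, so that $2\alpha/\xi<\beta$. The sign of $P(2\alpha/\xi)$ is that of

$$
\frac{\xi(\xi-2)}{1+\alpha}+4(1+\alpha)-2\xi-4. \tag{5.12}
$$

This is at least $4\sqrt{\xi(\xi-2)}-2\xi-4>0$. Hence $\alpha\rho_->2/\{d(1-\alpha)\}$, which implies (5.1).

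**Part (c).** The inequality $\rho_-<\rho_+$ means $\alpha\rho_-<r:=2/(d+1)$. It is automatic if $r\ge\beta$, so suppose $r<\beta$. If $\alpha\le2r$, then $P(r)\le dr^2-2r<0$. If $d\le5$, only $d=4,5$ can occur, and in both cases $P(r)\le d(1-r)(\frac12-r)-2r<0$. This verifies the sufficient conditions, which include the case $\alpha=1/(d+1)$.

Put $y_-=Y(\rho_+)$, $y_+=Y(\rho_-)$ and $y_S=y_{T_S}$. The inequality $y_S\le y$ is equivalent to

$$
V_S\le\frac{(d+1)^{(d+1)/2}}{d!\,(2\pi)^{d/2}}\Big(\frac y{\tau n}\Big)^{1/\alpha}.
$$

Thus Lemma 3.1 applies to $U_n=\#\{S:y_-<y_S<y_+\}$, with $\ell=\Lambda$. We compare $N_n$ and $N_n(h)$ with $U_n$.

Enlarge $K_0$ so that its interior contains all the points $(0,\rho^{-1/2}I)$ with $\rho_-\le\rho\le\rho_+$. By Lemma 5.2 and (5.11), there is $C_0>y_+$ such that, on $E_n$ and for large $n$, each spurious local minimizer lies in some $T_SK_0$ with $y_S\le C_0$. Conversely, all points of these sets have $v\le1/n$ for large $n$.

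Given $\eta,\zeta>0$, call a set $S$ with $y_S\le C_0$ *regular* if

$$
|y_S-y_-|\ge\eta,\qquad|y_S-y_+|\ge\eta,\qquad R_S:=\sum_{i\notin S}\psi(T_S^{-1}X_i)\le\zeta.
$$

Let $U_n'$ count the other sets with $y_S\le C_0$. Given the observations in such a set, the mean of $R_S$ is at most

$$
n\Gamma|\det T_S|\int\psi=O(n^{1-1/\alpha})\to0.
$$

Lemma 3.1 and Markov's inequality give

$$
\mathbb EU_n'\le\{C\eta+o(1)\}m_n, \tag{5.13}
$$

with $C$ independent of $\eta\in(0,1)$ and $\zeta$.

For fixed $\eta$, the following two statements hold when $\zeta$ is small and $n$ is large.

1. *If $S$ is regular, then $T_SK_0$ contains exactly one local minimizer when $y_-<y_S<y_+$, and none otherwise.* If this failed along a sequence with $\zeta\to0$ and $n\to\infty$, we could assume $y_S\to y\notin\{y_-,y_+\}$. The functions in (5.2) would converge to $L(\cdot;\nu_0,0,y)$, contradicting (F3) and Lemma 5.1(b).

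2. *Minimizers $\theta,\theta'$ belonging to distinct regular sets $S,S'$ are at total variation distance at least $h$.* This distance is affine invariant. It tends to one when one parameter stays in $K_0$ and the other leaves every compact set. A distance below $h$ would therefore confine $T_S^{-1}\theta'$ to a fixed compact set. Since $|z_{\theta'}(X_i)|\le C$ for $i\in S'$, the points $T_S^{-1}X_i$, $i\in S'$, would be bounded. Taking $i\in S'\setminus S$ contradicts $R_S\le\zeta$.

By compactness, any $T_SK_0$ contains at most $C_h$ parameters that are pairwise $h$-separated. So on $E_n$ we have $|N_n(h)-U_n|\le C_hU_n'$, and $N_n=N_n(h)=U_n$ whenever $U_n'=0$. Now use (5.13), let $n\to\infty$, and then let $\eta\to0$. This gives both limits in (c).

**Part (d).** By Lemma 5.2, $N_n(h)\le C_h\#\{S:V_S\le C/n\}$. The right side has mean $O(n^d)$ by Lemma 3.1.

For the lower bound, (5.6) shows that $\iota$ is stable for $L(\cdot;N(0,I),0,0)$. When $y=0$, multiplying $\nu$ by a constant only adds a constant to $L$. Applying (F1) and (F3) to a large standard normal sample, we obtain fixed points $u_1,\dots,u_k$ in general position for which $L(\cdot;\sum\delta_{u_l},0,0)$ has a stable point. Let $K_1$ be a compact neighbourhood of it.

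Consider the $t$-copies of these points, with a small fixed $\eta$ and $t=\varepsilon/n$. Then $m=\varepsilon^{k-d}n^d$ and $x_T\to0$. Also $y_T=0$ if $\lambda=0$, and $y_T\le\tau\varepsilon^\alpha/\kappa$ if $\alpha\ge1$.

Call a copy *isolated* if the sum of $\psi(T^{-1}X_i)$ over the other observations is at most $\zeta$. By (F3), we can fix $\eta$ and $\zeta$ so that, for all small $\varepsilon$ and large $n$, each isolated copy yields a local minimizer in $TK_1$. This minimizer has $v\le C\varepsilon/n\le1/n$. By the argument for statement 2 above, copies with different index sets yield $h$-separated minimizers, provided $\zeta$ is small.

By Lemma 3.3 there are whp at least $cm/2$ copies. Conditioning on a copy and using Markov's inequality, the expected number of non-isolated copies is at most $Cm\,nt/\zeta=Cm\varepsilon/\zeta$. Hence

$$
\liminf_n\mathbb P\Big(N_n(h)\ge\frac{c\,\varepsilon^{k-d}}{4\,k!}\,n^d\Big)\ge1-C\varepsilon.
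$$

As $\varepsilon$ is arbitrarily small, the proof is complete. ∎

**Remark 5.2.** Take $\alpha=a/d$ with $a>4$ fixed. As $d\to\infty$, (5.12) tends to $a(a-4)>0$, so (5.1) holds for all large $d$. The first window of values of $\alpha$ with spurious local minimizers therefore opens at $1/(d+1)$ and closes at $(4+o(1))/d$. Beyond it the sample still contains thin clusters, but by Lemma 5.1(a) they have too few points to support a local minimizer. ◇

## 6 A Well-Defined Estimator

We now show that under (5.1), and near the model, there is no choice to be made among local minimizers.

**Theorem 6.1 (Uniqueness).** *Let $0<\lambda<1$ and $0<\alpha<1$, and assume (5.1). Fix a non-singular normal distribution $G_0$ and a constant $\Gamma$. There is $\varepsilon_0>0$ such that the following hold whenever $G$ satisfies (C2) with constant $\Gamma$ and is within total variation distance $\varepsilon_0$ of $G_0$.*

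*(a) $M_G$ has exactly one stationary point $\theta_g$, and it is the global minimizer. If $G=G_0$, it is the true parameter.*

*(b) With probability tending to one, $M_n$ has exactly one local minimizer $\tilde\theta_n$ in all of $\Theta$. Moreover $\sqrt n(\tilde\theta_n-\theta_g)$ is asymptotically normal with mean zero.*

*Proof.* We first find the stationary points of $M_{G_0}$. An affine change of variables only changes $\tau$, so for this step take $G_0=N(0,I)$. With $\Sigma=A^2$, the law proportional to $w(z_\theta)\,dG_0$ is normal, with mean $\alpha(\Sigma+\alpha I)^{-1}\mu$ and covariance $\Sigma(\Sigma+\alpha I)^{-1}$. By (5.3) these must equal $\mu$ and $\rho\Sigma$. Hence, for some $s>0$,

$$
\mu=0,\qquad\Sigma=sI,\qquad\rho=\frac1{s+\alpha},\qquad\frac{t_2}{t_1}=\Big\{\frac{(1+\alpha)s}{s+\alpha}\Big\}^{d/2}.
$$

If $s>1$, then $q_2>q_1$, and so $\rho=1-\beta q_1/q_2>1/(1+\alpha)>1/(s+\alpha)$. This is impossible. If $s<1$, all these inequalities are reversed. So the true parameter is the only stationary point, and it is a non-degenerate minimum by (5.6).

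Take $v_0$ from (5.11). By (5.10), a stationary point of $M_G$ with $v\le1$ satisfies $cv^\alpha\le\Gamma v\int w$. After decreasing $v_0$, in a way that depends only on $d,\alpha,\lambda,\Gamma$, all stationary points of $M_G$ have $v\ge v_0$. By (5.11) and Theorem 5.1(b), the same holds whp for all local minimizers of $M_n$.

Apply Lemma 5.3 at $G_0$ with this $v_0$, obtaining $K$ and $\delta$. We may assume that the true parameter is interior to $K$. Outside any small neighbourhood of it, $|\nabla M_{G_0}|$ is bounded below on $K$. By (F3), after decreasing $\delta$, every $M_Q$ with $\|Q-G_0\|_*\le\delta$ has exactly one stationary point with $v\ge v_0$, and it is a non-degenerate minimum.

Choose $\varepsilon_0$ so that $\|G-G_0\|_*\le\delta/2$. The last conclusion applies to $Q=G$, and whp to $Q=G_n$. This proves both uniqueness statements. The point $\theta_g$ is the global minimizer of $M_G$ because one exists by Theorem 4.1. By (F3), $\tilde\theta_n\to\theta_g$ in probability.

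Finally, $\nabla M_n(\theta_g)$ is a smooth function of sample means of bounded variables, and this function vanishes at their expectations. So $\sqrt n\,\nabla M_n(\theta_g)$ is asymptotically centred normal. The Hessians converge uniformly near $\theta_g$, and Taylor expansion gives

$$
\sqrt n(\tilde\theta_n-\theta_g)=-\{\nabla^2M_G(\theta_g)\}^{-1}\sqrt n\,\nabla M_n(\theta_g)+o_p(1).\qquad∎
$$

**Remark 6.1.** In this setting, any procedure that returns a local minimizer returns $\tilde\theta_n$ whp. This includes the chain algorithm of KMB stopped at a fixed $\lambda\in(0,1)$, whatever grid was used to reach that value. By Theorem 5.1(d), the uniqueness fails at $\lambda=0$ for every $\alpha>0$, even for exactly normal data. ◇

## 7 Concluding Remarks

For global minimization, all bridge divergences other than the DPD fail at the same scale $n^{-1-1/\alpha}$, and $\lambda$ affects only the constant. For local minimization the LDPD stands apart. Under (5.1), any fixed $\lambda\in(0,1)$ removes all spurious local minimizers in large samples, although the objective remains unbounded below.

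Several questions are left open. For $d\ge6$ there are values of $\alpha$ covered by neither (b) nor (c) of Theorem 5.1. In the polynomial regimes our upper bounds concern $N_n(h)$, for each fixed $h$, and for $N_n$ itself we have only the lower bounds. The results on local minimizers are specific to the normal model, and (C2) excludes contamination by point masses. We have also not addressed the conjecture of KMB on the end point $\lambda=0$ of their chain algorithm.
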